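# Approximation Threshold and Exponential Rate of Generalized Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the cost of minimizing a convex function plus a sum of $p$ products of positive convex functions grows with $p$. Suppose that the convex term is nonnegative and that the ratio of the two factors of each product lies in $[1/\kappa,\kappa]$. One convex program then approximates the minimum within the factor $(1+\kappa)^2/4\kappa$, and every smaller constant factor is NP-hard. For relative error $\epsilon$, the optimal number of convex subproblems of a randomized algorithm lies between two exponentials in $p$, whose bases are both asymptotic to $\ln\kappa/\sqrt{2\pi e\epsilon}$ as $\epsilon\to0$. Two general theorems are proved for sums of $p$ copies of a fixed continuous function over a convex set. First, no polynomial algorithm improves the worst-case error per term of the termwise convex envelope by a constant, unless P = NP. Second, for concave terms and additive error, the exponential rate of the number of convex subproblems is exactly a rate-distortion function.

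**Key words.** Global optimization, convex multiplicative function, convex envelope, hardness of approximation, rate-distortion function.

## 1. Introduction

This paper is concerned with the *generalized convex multiplicative programming problem* of Konno, Kuno and Yajima [16]:

$$(\mathrm{GM})\quad\left|\begin{array}{ll}\text{minimize} & g(x)+\sum_{i=1}^p f_i(x)g_i(x)\\ \text{subject to} & x\in X,\end{array}\right.\tag{1.1}$$

where $X\subset R^n$ is compact and convex, all functions are convex, and $f_i,g_i>0$ on $X$. Their algorithm replaces each product by a convex majorant and solves one convex subproblem for each combination of majorants. In their experiments, every further product multiplied the number of subproblems by about ten. We ask for which accuracies an exponential growth in $p$ is unavoidable, and what its best possible rate is.

Both questions make sense for the wider class

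$$(\mathrm{SP})\quad\left|\begin{array}{ll}\text{minimize} & g(x)+\sum_{i=1}^p w_i\,\varphi(y_i(x))\\ \text{subject to} & x\in X.\end{array}\right.\tag{1.2}$$

Here $\varphi$ is a fixed continuous function on a rational polytope $\Omega\subset R^k$, the $y_i$ are affine maps with $y_i(X)\subset\Omega$, and $w_i\ge0$. A *$D$-solution* is a feasible point whose value exceeds the minimum by at most $D\sum w_i$. We write $L$ for the input length of an instance with linear data, and ETH and SETH for the exponential time hypothesis and its strong form [13]. We prove the following.

**(A)** Let $\gamma$ be the largest gap between $\varphi$ and its convex envelope. The classical envelope relaxation [10, 19] gives a $\gamma$-solution. For every fixed $D<\gamma$, finding a $D$-solution is NP-hard, and takes time exponential in $p$ under ETH (Theorem 4.4).

**(B)** If $\varphi$ is concave and $D>0$, the least number of convex subproblems needed for a $D$-solution is $\exp(pR(D)+o(p))$, where $R$ is a rate-distortion function (Theorem 3.5). This covers (GM) with additive error. For linear data and under SETH, the corresponding rate of the running time lies between $\frac12R(2D)$ and $R(D)$ (Theorem 4.3).

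**(C)** For (GM) with $g\ge0$ and $1/\kappa\le g_i/f_i\le\kappa$, the threshold for the approximation factor is the Kantorovich constant $(1+\kappa)^2/4\kappa$ (Corollary 4.5). For relative error $\epsilon\to0$, the base of the number of subproblems of the best randomized algorithm is asymptotic to $\ln\kappa/\sqrt{2\pi e\epsilon}$ (Theorem 3.6). Under SETH, for $\epsilon\le1$ and $\ln\kappa\ge1280\sqrt\epsilon$, the best base $\beta$ in a running time $\beta^pL^{O(1)}$ is $\ln\kappa/\sqrt\epsilon$ up to an absolute constant factor (Theorem 4.6).

Exact minimization is NP-hard already for $p=1$ [18]. Approximation schemes and iteration bounds are known when the nonconvex part has fixed dimension [20, 21, 24], and piecewise linear approximation of single concave terms is studied in [17]. When that dimension grows, quadratic programming and norm maximization are hard to approximate [5, 7, 15], and the Euclidean radius has oracle bounds based on covering the sphere [8]. To our knowledge, the literature gives neither the threshold nor the rate for a general term. Result (A) is analogous to Raghavendra's theorem [22] on the optimality of one relaxation for all constraint satisfaction problems, but its NP-hardness needs no further conjecture.

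Section 2 turns the problem into a covering problem and introduces $R$. Section 3 gives the algorithms and the lower bounds on the number of subproblems. Section 4 treats running time. Section 5 contains two further applications and the questions left open.

## 2. Reduction of the Problem into a Covering Problem

Constants may depend on $\varphi$ and on the accuracy, but not on $p$, $n$ or $X$. An instance is *linear* if $X$ is a polytope given by inequalities, the functions $g,y_i$ (or $g,f_i,g_i$) are affine, and all data are rational. Distributions have finite support unless a density is given. A distribution is *rational* if its points and probabilities are rational. For a word $y\in\Omega^m$ we put $\Phi(y)=\sum_i\varphi(y_i)$.

The convex envelope of $\varphi$ is $\breve\varphi(z)=\min\{E\varphi(\xi)\mid E\xi=z\}$, where $\xi$ is a random point of $\Omega$. Let

$$\gamma=\sup_\xi\,[\varphi(E\xi)-E\varphi(\xi)],\qquad \alpha=\sup_\xi\frac{\varphi(E\xi)}{E\varphi(\xi)},\tag{2.1}$$

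the latter being defined when $\varphi>0$.

PROPOSITION 2.1. *A minimizer of $g+\sum w_i\breve\varphi(y_i)$ over $X$ is a $\gamma$-solution of* (SP). *If $\varphi>0$ and $g\ge0$, it is optimal within the factor $\alpha$. For linear instances, any fixed error above $\gamma$, or factor above $\alpha$, is attained in polynomial time.*

*Proof.* We have $\breve\varphi\le\varphi\le\breve\varphi+\gamma$, and $\varphi\le\alpha\breve\varphi$ if $\varphi>0$. If $\gamma$ or $\alpha$ is increased, compactness lets us replace $\breve\varphi$ in these inequalities by the maximum of finitely many rational affine minorants. The relaxation is then a linear program. □

Problem (GM) has the form (SP). Suppose that $f_i(X)\subset[\underline f_i,\bar f_i]$ and $g_i(X)\subset[\underline g_i,\bar g_i]$. Introduce variables $F_i\in[f_i(x),\bar f_i]$ and $G_i\in[g_i(x),\bar g_i]$, and replace $f_ig_i$ by $F_iG_i$. This preserves the minimum and does not lower the value of any point. Map the two ranges affinely onto $[-1,1]$, and call the images of $F_i,G_i$ respectively $v_i+u_i$ and $v_i-u_i$. Then $|u_i|\le1$ and

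$$F_iG_i=(\text{affine})+w_iv_i^2-w_iu_i^2,\qquad w_i=\tfrac14(\bar f_i-\underline f_i)(\bar g_i-\underline g_i).\tag{2.2}$$

This is (SP) with $\varphi(u)=-u^2$ on $[-1,1]$, for which $\gamma=1$. Conversely, $(2+u)(2-u)=4-u^2$. Hence the results for this $\varphi$ apply to (GM) with additive error $D\sum w_i$.

For the rest of this section let $\varphi$ be concave. For affine majorants $s_1,\dots,s_p$ of $\varphi$, consider the convex subproblem

$$(\mathrm{SP}(s))\quad\left|\begin{array}{ll}\text{minimize} & g(x)+\sum_{i=1}^p w_i\,s_i(y_i(x))\\ \text{subject to} & x\in X.\end{array}\right.\tag{2.3}$$

Its minimizers are $D$-solutions as soon as an optimal solution $x^*$ of (SP) satisfies

$$\sum w_i\,(s_i-\varphi)(y_i(x^*))\le D\sum w_i.\tag{2.4}$$

Thus we have to cover $\Omega^p$ by few sets of the form (2.4). By compactness, for each $\delta>0$ there is a finite set $\mathcal S_\delta$ of rational affine majorants whose minimum is at most $\varphi+\delta$ on $\Omega$.

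Let $H$ and $I$ denote entropy and mutual information in natural logarithms; see [9] for their standard properties. For a random point $\xi$ with distribution $P$ and a jointly distributed variable $U$, define

$$\Delta(\xi|U)=E\varphi(E[\xi|U])-E\varphi(\xi),$$

$$R(P,D)=\inf\{I(\xi;U)\mid\Delta(\xi|U)\le D\},\qquad R(D)=\sup_PR(P,D).\tag{2.5}$$

This is Shannon's rate-distortion function with the gap in Jensen's inequality as distortion, a choice made for clustering in [4].

LEMMA 2.2. *Let $D>0$.*

(i) *$R$ is finite, nonincreasing and convex, hence continuous, on $(0,\infty)$.*

(ii) *$R(P,D)>0$ if and only if $\varphi(E\xi)-E\varphi(\xi)>D$. Hence $R(D)>0$ if and only if $D<\gamma$.*

(iii) *$R(D)=\sup\{R(P,D')\mid D'>D,\ P\text{ rational}\}$.*

*Proof.* (i) The cell containing $\xi$ in a fixed fine partition of $\Omega$ is an admissible $U$ for all $P$. Convexity follows by choosing between two variables with an independent coin, which is included in $U$.

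(ii) If the gap is at most $D$, take $U$ constant. Conversely, Pinsker's inequality gives $E\|P_{\xi|U}-P\|_1^2\le2I(\xi;U)$. Hence $\Delta(\xi|U)$ tends to $\varphi(E\xi)-E\varphi(\xi)$ as $I(\xi;U)\to0$.

(iii) Take any $P$ and $D<D'<D''$. Move the support slightly and injectively to a set $A$ of rational points. By uniform continuity, the resulting $P_1$ has $R(P_1,D')\ge R(P,D'')$.

For small $\delta>0$, write $P_1=(1-\delta)P_2+\delta P_3$ with $P_2$ rational. An admissible variable for $P_2$ gives one for $P_1$: reveal the component of the mixture, and reveal $\xi$ in the second component. Thus

$$R(P_1,D')\le R(P_2,D')+H(\delta,1-\delta)+\delta\ln|A|.$$

Let $\delta\to0$, take the supremum over $P$, and let $D''\to D$. The reverse inequality follows from monotonicity. □

A word of length $m$ has *composition* $P$ if each point $a$ occurs $mP(a)$ times in it. We write $A$ for the support of $P$ and $\bar\varphi$ for the mean of $\varphi$ under $P$.

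LEMMA 2.3. *Let the set $\mathcal T$ of words of length $m$ and composition $P$ be nonempty. Let $C$ be a convex set such that $\Phi\le m(\bar\varphi+D)$ on $C\cap\Omega^m$. Then*

$$|\mathcal T\cap C|\le(m+1)^{|A|}e^{-mR(P,D)}\,|\mathcal T|.\tag{2.6}$$

*Proof.* Assume $\mathcal T\cap C\neq\emptyset$. Let $\xi$ be uniform on this set, and let $U$ be an independent uniform index. Then $\xi_U$ has distribution $P$. Since $E\xi\in C$, we have $\Delta(\xi_U|U)=\Phi(E\xi)/m-\bar\varphi\le D$. Therefore

$$\ln|\mathcal T\cap C|\le\sum_iH(\xi_i)=mH(\xi_U|U)\le m[H(P)-R(P,D)].$$

Combine this with the standard bound $|\mathcal T|\ge(m+1)^{-|A|}e^{mH(P)}$. □

## 3. A Covering Method and Its Optimality

In Sections 3.1–3.3, $\varphi$ is concave. The method of [16] chooses the majorant of each term separately. We choose them jointly for groups of terms.

### 3.1. FAMILIES OF MAJORANTS

LEMMA 3.1. *Let $s_1,\dots,s_m$ be independent with laws $V_1,\dots,V_m$, each absolutely continuous with respect to a law $q$. Suppose that $\iota=\sum_i\ln(dV_i/dq)(s_i)$ has mean at most $mr$ and variance at most $mv$. Then an event of probability at least $c$ has $q^m$-measure at least*

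$$\tfrac c2\exp\big(-mr-\sqrt{2mv/c}\,\big).$$

*Proof.* By Chebyshev's inequality, $\iota\le mr+\sqrt{2mv/c}$ on a part of the event having probability at least $c/2$. Integrate $e^{-\iota}$ over this part. □

The next lemma adapts Berger's type covering argument [6].

LEMMA 3.2. *For $D,\eta>0$ there are an integer $m$ and a set $\mathcal C$ of at most $e^{m(R(D)+\eta)}$ $m$-tuples of rational affine majorants with the following property. Every $y\in\Omega^m$ has some $s\in\mathcal C$ with $\sum_i(s_i-\varphi)(y_i)\le m(D+\eta)$.*

*Proof.* Put $\delta=\eta/4$ and $\mathcal S=\mathcal S_\delta$. Choose a finite set $A\subset\Omega$ such that rounding to $A$ changes each function $s-\varphi$, $s\in\mathcal S$, by at most $\delta$.

Fix a composition $P$ on $A$. Take $U$ with $\Delta(\xi|U)\le D$ and $I(\xi;U)\le R(D)+\delta$. Let $s$ be a member of $\mathcal S$ that is smallest at $E[\xi|U]$. Since $s$ is affine and determined by $U$,

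$$E(s-\varphi)(\xi)\le D+\delta,\qquad I(\xi;s)\le R(D)+\delta.$$

Let $q$ be the law of $s$. For a word $a$ of composition $P$, let $V_i$ be the law of $s$ given $\xi=a_i$. By Chebyshev's inequality, the event

$$\sum_i(s_i-\varphi)(a_i)\le m(D+2\delta)\tag{3.1}$$

has probability at least $1/2$ for large $m$, uniformly in $P$ and $a$. The mean of $\iota$ is $mI(\xi;s)$. Its variance is at most $4m|\mathcal S|$, because $t\ln^2t\le1$ on $[0,1]$. By Lemma 3.1, the $q^m$-measure of (3.1) is at least $e^{-m(R(D)+2\delta)}$ for large $m$.

Draw $\lceil e^{m(R(D)+3\delta)}\rceil$ tuples from $q^m$. They all violate (3.1) with probability at most $\exp(-e^{m\delta})<|A|^{-m}$. Hence some draw serves every word of composition $P$. Take the union over the at most $(m+1)^{|A|}$ compositions. □

### 3.2. ALGORITHM

Given $D,\eta>0$, choose $\eta_0\in(0,D/2)$ with $R(D-2\eta_0)+\eta_0\le R(D)+\eta$. Take $m$ and $\mathcal C$ from Lemma 3.2 for the pair $(D-2\eta_0,\eta_0)$.

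ALGORITHM COV

*Step 0.* Sort the terms so that $w_1\ge\dots\ge w_p$. Split them into consecutive groups of $m$ terms, the last group being possibly shorter.

*Step 1.* For the first and the last group, list all tuples over $\mathcal S_{\eta_0}$. For every other group, use the list $\mathcal C$.

*Step 2.* For each $s$ obtained by taking one tuple from every list, solve $(\mathrm{SP}(s))$.

*Step 3.* Return a minimizer of the subproblem with the least optimal value. □

THEOREM 3.3. *Algorithm COV yields a $D$-solution after $O(e^{p(R(D)+\eta)})$ subproblems. On linear instances it runs in time $e^{p(R(D)+\eta)}L^{O(1)}$.*

*Proof.* The count is immediate. To verify (2.4), choose in each group the tuple suited to $y(x^*)$. The first and the last group together contribute at most $\eta_0\sum w_i$.

Since $s_i-\varphi\ge0$, any other group contributes at most $m(D-\eta_0)$ times its largest weight. This is at most $D-\eta_0$ times the total weight of the preceding group. Summing gives (2.4). □

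### 3.3. LOWER BOUND ON THE NUMBER OF SUBPROBLEMS

We now allow arbitrary subproblems. An algorithm knows the objective function and has access to $X$ through an oracle. In one call it submits any closed convex function $c:R^n\to R\cup\{+\infty\}$. It receives some minimizer of $c$ over $X$, or learns that $c=+\infty$ on $X$. The algorithm may be adaptive and randomized, and must succeed with probability at least $1/2$ for every valid oracle. We count calls in the worst case.

As in [8], we hide one point outside a known convex body.

LEMMA 3.4. *Let $R(P,D)>0$, and let the set $\mathcal T$ of words of length $p$ and composition $P$ be nonempty. Put*

$$Y_0=\{y\in\Omega^p\mid\Phi(y)\ge p(\bar\varphi+D)\},\qquad Y_a=\operatorname{conv}(Y_0\cup\{a\}).$$

*An algorithm that finds a point of $Y_a\setminus Y_0$ whenever $X=Y_a$, $a\in\mathcal T$, needs at least $\frac12(p+1)^{-|A|}e^{pR(P,D)}-1$ calls.*

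*Proof.* The set $Y_0$ is compact and convex, and it is nonempty by Lemma 2.2(ii). Fix an oracle for $Y_0$, and let the oracle for $Y_a$ give the same answer whenever that answer is valid.

Suppose that the algorithm uses at most $M$ calls. Fix its random bits and run it on $Y_0$ for at most $M$ calls. Each call defines the convex set $\{y\mid c(y)<\min_{Y_0}c\}$, which misses $Y_0$. An output outside $Y_0$ defines one more such set, a singleton.

Two disjoint convex sets are always contained in complementary convex sets [14]. So we may enlarge these sets to convex sets $C_j$ whose complements are convex and contain $Y_0$. If $a$ lies in no $C_j$, then $Y_a$ misses every $C_j$. The run on $Y_a$ then coincides with the run on $Y_0$, and it fails.

By Lemma 2.3, the algorithm therefore succeeds for at most a fraction $(M+1)(p+1)^{|A|}e^{-pR(P,D)}$ of the words $a$. Average over the random bits. □

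THEOREM 3.5. *For concave $\varphi$ and $D>0$, the least number of calls needed to find a $D$-solution of* (SP) *is $\exp(pR(D)+o(p))$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound assume $R(D)>0$, and apply Lemma 3.4 with a rational $P$ and $D'>D$, taking $g=0$ and $w_i=1$. The minimum over $Y_a$ is at most $p\bar\varphi$, so every $D$-solution lies outside $Y_0$. If $p$ is not a multiple of the denominator of $P$, give the surplus terms weight zero. Lemma 2.2(iii) completes the proof. □

### 3.4. RELATIVE ERROR

Let us return to (GM). Fix a rational $\kappa>1$ and assume that

$$g(x)\ge0,\qquad 1/\kappa\le g_i(x)/f_i(x)\le\kappa\quad\forall x\in X,\quad i=1,\dots,p.\tag{3.2}$$

Bounds on these ratios also define the initial box in [16]. Put $T=\frac12\ln\kappa$ and $\theta_i=\frac12\ln(g_i/f_i)\in[-T,T]$. For $s\in R^p$, let $(\mathrm{GM}(s))$ be the minimization over $X$ of the convex function

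$$g+\tfrac14\sum_i(e^{s_i}f_i+e^{-s_i}g_i)^2=g+\sum_if_ig_i\,[1+\sinh^2(\theta_i-s_i)].\tag{3.3}$$

It majorizes the objective. Its minimizers have relative error at most $\epsilon$ if, at an optimal solution of (GM),

$$\sum_if_ig_i\sinh^2(\theta_i-s_i)\le\epsilon\sum_if_ig_i.\tag{3.4}$$

Let $v=\frac12\ln(1+2\epsilon)$ and $\tau=v^{1/4}T^{-1/2}$, and define

$$\underline\beta=\frac{\ln\kappa}{\sqrt{2\pi e\epsilon}},\qquad\bar\beta=\frac{e^{2\tau}\ln\kappa}{\sqrt{2\pi ev}}.\tag{3.5}$$

Note that $\bar\beta/\underline\beta\to1$ as $\epsilon\to0$.

THEOREM 3.6. *Assume* (3.2) *and fix $\epsilon>0$.*

(i) *Problem $(\mathrm{GM}(0))$ gives the approximation factor $(1+\kappa)^2/4\kappa$.*

(ii) *Relative error $\epsilon$ is attained deterministically with $(1+\lfloor T/\operatorname{arsinh}\sqrt\epsilon\rfloor)^p$ subproblems.*

(iii) *For randomized algorithms, $\bar\beta^{\,p}e^{o(p)}$ subproblems suffice for relative error $\epsilon$, and $\underline\beta^{\,p}e^{-o(p)}$ oracle calls are necessary.*

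*Proof.* Part (i) holds because $\cosh^2T=(1+\kappa)^2/4\kappa$. For (ii), let each $s_i$ range over the midpoints of that many equal subintervals of $[-T,T]$.

For the upper bound in (iii), draw the $s_i$ independently from the density

$$q(s)=\frac{\exp(-\operatorname{dist}(s,[-T,T])/(\tau T))}{2T(1+\tau)}.$$

Let $V_i$ be the normal law with mean $\theta_i$, taken at an optimal solution, and variance $v'=(1-p^{-1/2})v$. Under $V_i$,

$$E\sinh^2(\theta_i-s_i)=\tfrac12(e^{2v'}-1)\le(1-p^{-1/2})\epsilon.$$

By Markov's inequality, (3.4) has probability at least $p^{-1/2}$ under these laws. Each $\ln(dV_i/dq)$ has bounded variance, and its mean is at most

$$-\tfrac12\ln(2\pi ev')+\ln(2T(1+\tau))+\frac{\sqrt v}{\tau T}\le\ln\bar\beta+o(1).$$

By Lemma 3.1, a draw from $q^p$ satisfies (3.4) with probability at least $\bar\beta^{-p}e^{-o(p)}$. Repeat, and keep the best solution.

For the lower bound we may assume $\underline\beta>1$. Take $\varphi(F,G)=\sqrt{FG/\kappa}$ on $[1,\kappa]^2$. Let $\theta$ be uniform on the midpoints of $M$ equal subintervals of $[-T,T]$, and let $P$ be the law of $\xi=(F,G)=\sqrt\kappa\,(e^{-\theta},e^{\theta})$. Then $\bar\varphi=1$. Take $\epsilon'>\epsilon$ and $D=\sqrt{1+\epsilon'}-1$.

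Suppose that $\Delta(\xi|U)\le D$, and put $s=\frac12\ln(E[G|U]/E[F|U])$. Then $\varphi(E[\xi|U])=E[\cosh(\theta-s)|U]$, so that $E(\theta-s)^2\le2D\le\epsilon'$. Add to $\theta$ an independent centered uniform variable of width $2T/M$. The sum is uniform on $[-T,T]$ and has the same mutual information with $U$. Since the normal law maximizes entropy for a given second moment,

$$R(P,D)\ge\ln(2T)-\tfrac12\ln\Big(2\pi e\big(\epsilon'+\tfrac{T^2}{3M^2}\big)\Big).$$

Now minimize $\sum F_iG_i$ over the sets $Y_a$ of Lemma 3.4. The value at $a$ is $\kappa p$. On $Y_0$ it is at least $(1+\epsilon')\kappa p$, by the Cauchy–Schwarz inequality. Hence the algorithm must find a point outside $Y_0$. Apply the lemma, and let $M\to\infty$ and $\epsilon'\to\epsilon$. □

### 3.5. NUMERICAL EXAMPLE

Let $\kappa=100$. One convex program gives the factor $25.5025$.

Now let $\epsilon=10^{-4}$. The majorant used in [16] equals $f_ig_i\cosh2(\theta_i-s_i)$, and a full grid for it has $326^p$ points. The grid of Theorem 3.6(ii) has $231^p$ points. By part (iii), the best worst-case base of any randomized algorithm lies between $111$ and $128$.

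## 4. Computational Complexity

An algorithm that reads the constraints of a linear instance is not subject to the oracle bounds. This section gives lower bounds for deterministic algorithms of that kind.

ETH states that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$. SETH states that there is no $c<1$ for which time $O(2^{cN})$ suffices for every fixed clause width [13].

All instances below have $g=0$ and unit weights, and $N$ is assumed large. An empty feasible set is detected by linear programming and means that the formula is unsatisfiable. The gaps that we create are proportional to $p$, so a fixed polynomial approximation of $\varphi$ suffices to evaluate a returned point.

### 4.1. A POLYTOPE OF SPREAD DISTRIBUTIONS

The following lemma creates a gap while preserving the number of bits to be guessed. It combines Balas's disjunctive formulation [3] with polynomial fingerprints. Such fingerprints were used in [1] to derive gaps from SETH.

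LEMMA 4.1. *Fix positive integers $K\le B$ and $\ell$. From a CNF formula with $N$ variables and polynomially many clauses, one can construct in time $2^{N/K}N^{O(1)}$ an integer $b=N/K+O(\log N)$ and a linear system with bounded auxiliary variables. The system describes a polytope $\mathcal M$ of tuples $(\mu_1,\dots,\mu_B)$ of distributions on $\Sigma=\{0,1\}^b$, with the following properties.*

(a) *If the formula is satisfiable, $\mathcal M$ contains a tuple of point masses.*

(b) *Otherwise, $\sum_j\mu_j(\Lambda_j)<K$ for all $\mu\in\mathcal M$ and all $\Lambda_j\subset\Sigma$ with $|\Lambda_j|\le\ell$.*

*Proof.* We may assume that each clause has at most $N$ literals. Put $\omega=1/(B2^B\ell^K)$. Let $\mathbb F$ be the smallest field of order $2^h>KN^2/\omega^2$, and put $d=\lceil N/(Kh)\rceil$ and $b=dh$. Identify $\Sigma$ with the polynomials over $\mathbb F$ of degree less than $d$.

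Store the $N$ variables in distinct bits of the first $K$ symbols. Each literal then has a probability under the corresponding $\mu_j$. Let $\mathcal Q$ be the polytope of tuples for which these probabilities sum to at least one in every clause.

Let $\mathcal U\subset\mathbb F^B$ be a Reed–Solomon code of dimension $K$. Any $K$ coordinates of a codeword can be prescribed freely and determine it. For $r\in\mathbb F$ and $u\in\mathcal U$, let $\mathcal Q(r,u)$ consist of those $\mu\in\mathcal Q$ for which every $\mu_j$ is supported on $\{\sigma\mid\sigma(r)=u_j\}$. Define

$$\mathcal M=\bigcap_{r\in\mathbb F}\operatorname{conv}\bigcup_{u\in\mathcal U}\mathcal Q(r,u).\tag{4.1}$$

There are $N^{O(1)}$ pairs $(r,u)$. One homogenized copy of the system for $\mathcal Q(r,u)$ per pair gives a description of the stated size.

(a) A satisfying assignment gives polynomials $\sigma_1,\dots,\sigma_K$. Extend them coefficient by coefficient to $\sigma_1,\dots,\sigma_B$, using the code. By linearity, $(\sigma_j(r))_j\in\mathcal U$ for every $r$. Thus the point masses at the $\sigma_j$ form a member of $\mathcal M$.

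(b) Suppose that $\mu\in\mathcal M$ and $\sum_j\mu_j(\Lambda_j)\ge K$. Distinct members of $\Sigma$ agree at fewer than $d$ points. Hence some $r$ satisfies

$$\sum_{j\le K}\ \Pr_{\sigma,\sigma'\sim\mu_j}[\sigma\ne\sigma',\ \sigma(r)=\sigma'(r)]\le\frac{Kd}{|\mathbb F|}<\frac{\omega^2}N,\tag{4.2}$$

where $\sigma,\sigma'$ are independent. Write $\mu=\sum_u\lambda_u\mu^u$ with $\mu^u\in\mathcal Q(r,u)$.

Call $j$ a *hit* of $u$ if $u_j=\sigma(r)$ for some $\sigma\in\Lambda_j$. Under $\lambda$, the index $j$ is a hit with probability at least $\mu_j(\Lambda_j)$. The expected number of hits is therefore at least $K$. It follows that at least $K$ hits occur with probability at least $1/B$. At most $2^B\ell^K$ codewords have that many hits, so one of them has $\lambda_u\ge\omega$.

For this $u$ we have $\mu_j^u\le\mu_j/\omega$, and two draws from $\mu_j^u$ always agree at $r$. By (4.2), for $j\le K$ two independent draws differ with probability less than $1/N$. Thus $\mu_j^u$ has an atom of mass greater than $1-1/N$.

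These $K$ atoms define an assignment. Every literal that it makes false has probability less than $1/N$ under $\mu^u$. Since $\mu^u\in\mathcal Q$, the assignment satisfies every clause. □

### 4.2. CONCAVE TERMS

PROPOSITION 4.2. *Let $\varphi$ be concave, $P$ rational, and $0<r<R(P,D)$. Let $t\in(0,1)$ be rational, $0<\eta<D$ and $\delta>0$. From a formula as above, one can construct in time $O(2^{\delta N})$ a linear instance with*

$$p\le\frac{N\ln2}{tr}+O(\log N)\tag{4.3}$$

*terms and the following properties.*

(a) *If the formula is satisfiable, some feasible word $y(x)$ has composition $P$.*

(b) *Otherwise, $\Phi(y(x))\ge p[\bar\varphi+(1-t)D-\eta]$ for every feasible $x$.*

*Proof.* Increase $r$ slightly so that $r/\ln2$ is rational. Put $\mathcal S=\mathcal S_{\eta/2}$, and fix a rational $z\in[\bar\varphi+D-\eta/2,\ \bar\varphi+D]$.

Given $b$, let $m$ be the least multiple of the denominator of $P$ with $m\ge b\ln2/r$. Let $\mathcal T$ be the set of words of length $m$ and composition $P$. For $s\in\mathcal S^m$ write $s(y)=\sum_is_i(y_i)$, and let $C_s=\{y\mid s(y)\le mz\}$. By Lemma 2.3 there is a rational $\theta>0$ such that, for large $b$, each $C_s$ contains at most a fraction $2^{-(1+\theta)b}$ of $\mathcal T$.

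We choose words $a(\sigma)\in\mathcal T$, $\sigma\in\{0,1\}^b$, one after another. Put $Z=2^{\lfloor\theta b\rfloor}$, and let $n_s$ count the choices made so far that lie in $C_s$. Each new word is chosen to minimize $\sum_sZ^{n_s}$. Comparison with a random word shows that the sum grows by a factor of at most $1+2^{-b}$ per step. Its final value is thus at most $e|\mathcal S|^m$. Hence every $n_s$ is bounded by a constant $\ell$ independent of $b$. The construction takes time $2^{O(b)}$.

Apply Lemma 4.1 with this $\ell$ and with $K/B=t$. Take $K$ so large that the total time is $O(2^{\delta N})$. The instance has $p=Bm$ terms, arranged in blocks

$$y^{(j)}=\sum_\sigma\mu_j(\sigma)\,a(\sigma)\in\Omega^m,\qquad j=1,\dots,B,\quad\mu\in\mathcal M.$$

This gives (4.3) and (a).

For (b), choose for each $j$ a tuple $s\in\mathcal S^m$ with $s(y^{(j)})\le\Phi(y^{(j)})+m\eta/2$. The set $\Lambda_j=\{\sigma\mid a(\sigma)\in C_s\}$ has at most $\ell$ elements. We have $s(a(\sigma))\ge m\bar\varphi$ for all $\sigma$, and $s(a(\sigma))>mz$ outside $\Lambda_j$. Since $s$ is affine,

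$$\Phi(y^{(j)})\ge m\,[\bar\varphi+(1-\mu_j(\Lambda_j))D-\eta].$$

Sum over $j$ and use Lemma 4.1(b). □

THEOREM 4.3. *Let $\varphi$ be concave and $0<D<\gamma$. Under SETH, no algorithm finds $D$-solutions of linear instances in time $e^{\rho p}L^{O(1)}$ with*

$$0\le\rho<\sup_{D'>D}\,(1-D/D')\,R(D').\tag{4.4}$$

*Proof.* By Lemma 2.2(iii), there are $D'>D$ and a rational $P$ with $(1-D/D')R(P,D')>\rho$. Choose a rational $t<1-D/D'$ and $r<R(P,D')$ with $tr>\rho$. Apply Proposition 4.2 to $D'$, with $\eta<(1-t)D'-D$.

The value of a $D$-solution then decides satisfiability. The time is $2^{(\rho/(tr)+O(\delta))N}N^{O(1)}$, for every clause width. For small $\delta$ this contradicts SETH. □

The right side of (4.4) is positive and at least $\frac12R(2D)$. It has the form of Zyablov's bound for concatenated codes [25].

### 4.3. OPTIMALITY OF THE CONVEX ENVELOPE

We now drop concavity. The hard feasible sets either contain a word of prescribed composition or lie close to a single point. The idea of forcing a coefficient vector to be flat by linear constraints, and then averaging over it, is used for norm problems in [11].

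THEOREM 4.4. *Let $\varphi$ be any continuous function on $\Omega$. Consider the task of finding a $D$-solution of* (SP) *for a fixed $D<\gamma$, or, when $\varphi>0$ and $g=0$, a solution within a fixed factor $\alpha'<\alpha$.*

(i) *The task is NP-hard for linear instances.*

(ii) *Under ETH there is $c>0$ such that it cannot be done in time $2^{cp}L^{O(1)}$.*

(iii) *It needs $2^{\Omega(p)}$ calls in the oracle model of Section 3.3.*

*Proof.* By (2.1) and continuity, there is a rational $P$ with mean $\bar a$ such that $\varphi(\bar a)>\bar\varphi+D$, or $\varphi(\bar a)>\alpha'\bar\varphi$, respectively. Its variance $V=E\|\xi-\bar a\|^2$ is positive.

For every $\delta>0$ there is $C$ with $\varphi(y)\ge\varphi(\bar a)-\delta-C\|y-\bar a\|^2$ on $\Omega$. Hence we can fix $\eta\in(0,V)$ with the following property. If a word of composition $P$ is feasible, an approximate solution has a value lower, by a constant times $p$, than that of any word satisfying

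$$\sum_i\|y_i-\bar a\|^2\le\eta p.\tag{4.5}$$

So it suffices to prove that it is hard to distinguish two cases: some feasible word has composition $P$, or every feasible word satisfies (4.5).

Let $\psi(y)=-\|y-\bar a\|^2$. It is concave, its mean under $P$ is $-V$, and its rate function has $R(P,D_0)>0$ for $0<D_0<V$.

(iii) Apply Lemma 3.4 to $\psi$ with $D_0=V-\eta$. Then $Y_0$ is the set defined by (4.5), so an approximate solution lies outside it. Any boundedly many surplus terms are fixed at $\bar a$.

(ii) Apply Proposition 4.2 to $\psi$ with $D_0=V-\eta/3$, with $tV\le\eta/3$, and with tolerance $\eta/3$. Property (b) gives (4.5). Moreover $p\le C'N$ for large $N$, where $C'$ does not depend on the constant $\delta$ of that proposition. An algorithm with time $2^{cp}L^{O(1)}$ would decide satisfiability in time $O(2^{2cC'N})$.

(i) By the PCP theorem [2], there is $\beta>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses. Fix $t$ with $V(1-\beta/2)^t\le\eta$.

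We use a relaxation of Sherali–Adams type [23]. For each ordered $t$-tuple $c$ of clauses, let $\mu_c$ be a distribution on the assignments to the variables of $c$ that satisfy these clauses. Require any two such distributions to have the same joint marginal on their common variables.

Write $P$ as the uniform distribution on a list $a_1,\dots,a_M$. Label the assignments of each tuple by distinct elements of a set $\Sigma$ of size $8^t$. For every $c$ and every map $\chi:\Sigma\to\{1,\dots,M\}$, introduce the term

$$y_{c,\chi}=\sum_\sigma\mu_c(\sigma)\,a_{\chi(\sigma)}.$$

The instance has polynomial size. A satisfying assignment gives point masses, and hence composition $P$. In general, the average of $\|y_{c,\chi}-\bar a\|^2$ over $\chi$ equals $V\sum_\sigma\mu_c(\sigma)^2$.

Now take a formula of the second kind. Let $\pi_j(c)$ be the probability that two independent draws from $\mu_c$ agree on the variables of $c_1,\dots,c_j$. It depends only on these $j$ clauses.

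Fix $c_1,\dots,c_j$ with $j<t$, and condition on an assignment of their variables having positive probability. By consistency, every variable of the formula has a well-defined conditional distribution. Round each variable to a most likely value. The resulting assignment violates at least a fraction $\beta$ of the possible clauses $c_{j+1}$.

For such a clause, no assignment of its variables has conditional probability above $1/2$, since that assignment would agree with the rounding. Two independent conditional draws therefore agree with probability at most $1/2$. Averaging over $c_{j+1}$ gives

$$E_{c_{j+1}}\pi_{j+1}(c)\le(1-\beta/2)\,\pi_j(c).$$

The average of $\sum_\sigma\mu_c(\sigma)^2=\pi_t(c)$ is thus at most $(1-\beta/2)^t$, and (4.5) follows. □

### 4.4. SUMS OF PRODUCTS

COROLLARY 4.5. *For linear instances of* (GM) *satisfying* (3.2)*, the factor $(1+\kappa)^2/4\kappa$ is attained in polynomial time. The three lower bounds of Theorem 4.4 hold for every smaller constant factor, even when $g=0$ and $1\le f_i,g_i\le\kappa$.*

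*Proof.* Problem $(\mathrm{GM}(0))$ is a convex quadratic program. For $\varphi(F,G)=FG$ on $[1,\kappa]^2$, the uniform distribution on $(1,\kappa)$ and $(\kappa,1)$ shows that $\alpha\ge(1+\kappa)^2/4\kappa$. □

For $\epsilon\le1$, Theorem 3.6(ii) solves linear instances in time $(1+\ln\kappa/\sqrt\epsilon)^pL^{O(1)}$. The slack in that grid allows the numbers $e^{s_i}$ to be rational. We show that the base has the right order, using a multilevel code in the manner of [12].

THEOREM 4.6. *Fix $\kappa$ and $\epsilon$ with $\beta=\ln\kappa/(1280\sqrt\epsilon)\ge1$. Under SETH, no algorithm attains relative error $\epsilon$ on linear instances of* (GM) *satisfying* (3.2) *in time $\beta^pL^{O(1)}$.*

*Proof.* Let $J$ be the largest integer with $20\cdot2^J\sqrt\epsilon\le\ln\kappa$. Then $2^{J-5}>\beta$, so $J\ge6$.

We first encode symbols of $b$ bits by integer vectors of length $m=Jb$. Let $H_2$ be the binary entropy function in bits. For $l=1,\dots,J$, the greedy construction gives, in time $2^{O(m)}$, a binary code of length $m$ and distance at least $2^{-l-1}m$ with at least $2^{m(1-H_2(2^{-l-1}))}$ words. It can store

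$$q_l=\lfloor J(1-H_2(2^{-l-1}))\rfloor\le J$$

symbols. Since $\sum_{l\ge1}H_2(2^{-l-1})<3$, the total $Q=\sum_lq_l$ is at least $J(J-4)$.

Put $d_l=\lceil(3/2)^l\rceil$ and $h_l=d_l+\sum_{j<l}h_j$. Then $\sum_lh_l=\sum_l2^{J-l}d_l\le2^{J+2}$. Encode $Q$ symbols by

$$z=\sum_lh_lc_l\in[0,2^{J+2}]^m,$$

where $c_l$ is the codeword at level $l$.

Suppose that $l$ is the highest level at which two inputs differ. They then differ in at most $lJ$ symbols. Their encodings differ by at least $d_l$ in at least $2^{-l-1}m$ coordinates. Since $(9/8)^l\ge l/4$,

$$\|z-z'\|^2\ge\tfrac12(9/8)^lJb\ge\tfrac b8\cdot(\text{number of differing symbols}).\tag{4.6}$$

For a large constant $M$, apply Lemma 4.1 with $\ell=1$, $B=MQ$ and $K=M(Q-J)$. Split the symbols into $M$ blocks of $Q$. For each block, add as variables a joint distribution on $\Sigma^Q$ whose marginals are the $\mu_j$. Since $Qb\le2N/M+O(\log N)$, the construction takes time $2^{O(N/M)}N^{O(1)}$.

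Encoding the blocks gives a random integer vector $z$ of length

$$p=MJb\le N/(J-5)+O(\log N).$$

Choose a rational $\nu$ with $4\sqrt\epsilon\le\ln\nu\le5\sqrt\epsilon$, and define

$$f_i=E\,\nu^{\,2^{J+1}-z_i},\qquad g_i=E\,\nu^{\,z_i-2^{J+1}}.$$

These are linear functions of the variables. They take values in $[\kappa^{-1/2},\kappa^{1/2}]$, so (3.2) holds. If $z'$ is an independent copy of $z$, then

$$\sum_if_ig_i=\sum_iE\cosh((z_i-z_i')\ln\nu)\ge p+8\epsilon\,E\|z-z'\|^2.\tag{4.7}$$

For a satisfiable formula, point masses give the value $p$. Otherwise, Lemma 4.1(b) shows that the expected number of differing symbols is at least

$$\sum_j\big(1-\max_\sigma\mu_j(\sigma)\big)>B-K=MJ.$$

By (4.6) and (4.7), every feasible value then exceeds $(1+\epsilon)p$.

Hence the algorithm would decide satisfiability. Since $\log_2\beta<J-5$, a sufficiently large $M$ contradicts SETH. □

## 5. Some Extensions

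Consider first the convex multiplicative program of minimizing $(\prod_{i=1}^pf_i(x))^{1/p}$, where the $f_i$ are convex and $1\le f_i\le\kappa$ on $X$. With variables $y_i\in[f_i(x),\kappa]$, it becomes (SP) for $\varphi=\ln$, and a $D$-solution is a solution within the factor $e^D$. Put $c=\ln\kappa/(\kappa-1)$. The convex envelope of $\varphi$ is $c(y-1)$, so the approximation threshold is

$$e^\gamma=e^{c-1}/c.\tag{5.1}$$

This is Specht's constant from the reverse arithmetic-geometric mean inequality. Theorem 3.5 gives the exact rate for every factor in $(1,e^\gamma)$.

Consider next the disjoint bilinear program

$$\left|\begin{array}{ll}\text{minimize} & \sum_{i=1}^pf_i(x)\,g_i(x')\\ \text{subject to} & x\in X,\quad x'\in X',\end{array}\right.\tag{5.2}$$

with polytopes $X,X'$ and linear factors taking values in $[1,\kappa]$. Take for $X$ and $X'$ two copies of the polytope used for Corollary 4.5. In the satisfiable case we may set $x=x'$. In the other case, (4.5) holds for both copies. Thus $(1+\kappa)^2/4\kappa$ is also the threshold between polynomial time and NP-hardness for (5.2).

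Two questions remain open. The exact rate of the running time is not determined: Theorems 3.3 and 4.3 place it, under SETH, between the right side of (4.4) and $R(D)$. Nor is the exact oracle rate determined for general nonconcave terms. In particular, for (GM) with relative error, the two bases in Theorem 3.6 agree only in the limit $\epsilon\to0$.
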